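# The exponential Efron–Stein inequality by random resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z$ be a function of independent random variables and let $V_+$ be its one-sided Efron–Stein variance estimate. We give a short, self-contained proof that $\mathbb{E}e^{Z-\mathbb{E}Z}\le\mathbb{E}e^{V_+}$. The exponential Efron–Stein inequality of Boucheron, Lugosi and Massart follows by Jensen's inequality, for its whole range of parameters and with a smaller constant. The proof estimates one covariance by resampling the coordinates at random. It uses no entropy, no logarithmic Sobolev inequality and no Herbst argument.

*AMS subject classification.* 60E15.

*Key words and phrases.* Concentration inequalities; Efron–Stein inequality; covariance representations.

## 1. Introduction

The inequality of Efron and Stein [8] and Steele [15] bounds the variance of a function $Z$ of independent random variables by the mean of a random variable $V_+$, which records how far $Z$ drops when one argument is resampled. Boucheron, Lugosi and Massart [4, Theorem 2] showed that exponential moments of $V_+$ likewise control those of $Z$.

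Their proof (see also [5, Chapter 6]) follows the entropy method of Ledoux [11] and Massart [12] and has four stages. Entropy is tensorized. A modified logarithmic Sobolev inequality is proved in each coordinate. The variational formula for relative entropy separates $V_+$ from $e^{\lambda Z}$. Finally, Herbst's argument solves a differential inequality for the moment generating function. Paulin, Mackey and Tropp [14] found another approach, based on exchangeable pairs, which also applies to matrices but retains the last two stages.

We prove directly that

$$\mathbb{E}e^{Z-\mathbb{E}Z}\le \mathbb{E}e^{V_+},$$

which is stronger than the theorem of [4] and has no free parameter. The proof writes $\mathrm{Cov}(e^Z,Z)$ as an integral of one-variable covariances. It then needs only three elementary facts: $2ab\le a^2+b^2$, Chebyshev's association inequality, and $e^x\ge1+x$.

The Gaussian counterpart, $\mathbb{E}e^{f-\mathbb{E}f}\le\mathbb{E}e^{|\nabla f|^2}$, is due to Bobkov and Götze [2]. The plan of applying a covariance representation to $f$ and $e^f$ comes from Bobkov, Götze and Houdré [3]; see also Houdré and Privault [10] and Bobkov and Duggal [1]. What we add is a weighted one-variable estimate, Lemma 3, which makes this plan work for $V_+$ on an arbitrary product space.

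Section 2 states the inequality and deduces the theorem of [4]. Section 3 contains the proof. Section 4 records a tail bound and compares the argument with the closest earlier ones.

## 2. Main inequalities

Let $X=(X_1,\ldots,X_n)$ have independent coordinates with values in a measurable space $\mathcal X$, and let $X'$ be an independent copy of $X$. Let $f:\mathcal X^n\to\mathbb R$ be measurable, and suppose only that $Z=f(X)$ is integrable. Write $Z^{(i)}$ for the value of $f$ after $X_i$ is replaced by $X_i'$. With $a_+=\max(a,0)$, put

$$V_+=\sum_{i=1}^n\mathbb{E}\big[(Z-Z^{(i)})_+^2\,\big|\,X\big],\qquad V_-=\sum_{i=1}^n\mathbb{E}\big[(Z^{(i)}-Z)_+^2\,\big|\,X\big].$$

Expectations of nonnegative variables are allowed to be infinite.

**Theorem 1.** *For every $\lambda>0$,*

$$\mathbb{E}e^{\lambda(Z-\mathbb{E}Z)}\le\mathbb{E}e^{\lambda^2V_+}\qquad\text{and}\qquad \mathbb{E}e^{-\lambda(Z-\mathbb{E}Z)}\le\mathbb{E}e^{\lambda^2V_-}.$$

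Theorem 2 of [4] is the following consequence.

**Corollary 2.** (Exponential Efron–Stein inequality.) *If $\theta>0$ and $0<\lambda<1/\theta$, then*

$$\log\mathbb{E}e^{\lambda(Z-\mathbb{E}Z)}\le\frac{\lambda\theta}{1-\lambda\theta}\log\mathbb{E}e^{\lambda V_+/\theta}$$

*and*

$$\log\mathbb{E}e^{-\lambda(Z-\mathbb{E}Z)}\le\frac{\lambda\theta}{1-\lambda\theta}\log\mathbb{E}e^{\lambda V_-/\theta}.$$

*Both bounds remain true without the denominator $1-\lambda\theta$.*

*Proof.* The function $u\mapsto u^{\lambda\theta}$ is concave, so Jensen's inequality gives

$$\log\mathbb{E}e^{\lambda^2V_\pm}\le\lambda\theta\log\mathbb{E}e^{\lambda V_\pm/\theta}.$$

The right-hand side is nonnegative, so dividing it by $1-\lambda\theta$ can only increase it. Now apply Theorem 1. □

## 3. Proof of the main inequality

For $p\in[0,1]$, a *$p$-copy* of a random variable $\xi$ is obtained by tossing an independent coin: with probability $p$ we keep $\xi$, and otherwise we draw a fresh sample from its law.

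We use Chebyshev's association inequality: if $\alpha$ is nondecreasing and $\beta$ is nonincreasing, both bounded on the range of a real random variable $U$, then $\mathbb{E}[\alpha(U)\beta(U)]\le\mathbb{E}\alpha(U)\,\mathbb{E}\beta(U)$. To see this, expand $\mathbb{E}[(\alpha(U)-\alpha(U'))(\beta(U)-\beta(U'))]\le0$, where $U'$ is an independent copy of $U$.

**Lemma 3.** *Let $\eta$ be a $p$-copy of $\xi$, and let $\xi'$ be a copy of $\xi$ independent of $(\xi,\eta)$. If $g$ and $h$ are bounded measurable functions and $\inf g>0$, then*

$$2\,\mathrm{Cov}\big(g(\xi),h(\xi)\big)\le\mathbb{E}\Big[g(\xi)\big(h(\eta)-h(\xi')\big)_+^2\Big]+\mathbb{E}\left[\frac{\big(g(\xi)-g(\xi')\big)_+^2}{p\,g(\xi)+(1-p)\,g(\xi')}\right].$$

*Proof.* Write $G,H$ for the values of $g,h$ at $\xi$, and $G',H'$ for their values at $\xi'$. Let $W=pG+(1-p)\mathbb{E}G$. By the symmetry between $\xi$ and $\xi'$,

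$$\begin{aligned}
2\,\mathrm{Cov}(G,H)&=\mathbb{E}[(G-G')(H-H')]=2\,\mathbb{E}[(G-G')_+(H-H')]\\
&\le\mathbb{E}\big[W(H-H')_+^2\big]+\mathbb{E}\big[(G-G')_+^2/W\big],
\end{aligned}$$

where we used $2ab\le Wb_+^2+a^2/W$ for $a\ge0$. The first term equals $\mathbb{E}[g(\xi)(h(\eta)-h(\xi'))_+^2]$, as one sees by conditioning on the coin that defines $\eta$.

For the second term, fix $\xi$. Then $D=pG+(1-p)G'$ is nondecreasing in $G'$ and has mean $W$, while $(G-G')_+^2/D$ is nonincreasing in $G'$. Chebyshev's inequality gives

$$\mathbb{E}\big[(G-G')_+^2\,\big|\,\xi\big]\le W\,\mathbb{E}\big[(G-G')_+^2/D\,\big|\,\xi\big].$$

Divide by $W$ and take expectations. □

Now let $Y_i$ be a $p$-copy of $X_i$ for each $i$. All coins and fresh samples are independent of each other and of $(X,X')$, and $\mathbb{E}_p$ denotes the resulting expectation. For every $p$, the vector $Y=(Y_1,\ldots,Y_n)$ has the same law as $X$. Write $V_+=v(X)$, where

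$$v(x)=\sum_{i=1}^n\mathbb{E}\big(f(x)-f(x_1,\ldots,x_{i-1},X_i',x_{i+1},\ldots,x_n)\big)_+^2 .$$

**Proposition 4.** (Covariance inequality.) *If $f$ is bounded, then*

$$2\,\mathrm{Cov}(e^Z,Z)\le\int_0^1\mathbb{E}_p\big[e^Zv(Y)\big]\,dp+\mathbb{E}\big[e^Zv(X)\big].$$

*Proof.* Let $\varphi(p)=\mathbb{E}_p[e^{f(X)}f(Y)]$. At $p=1$ we have $Y=X$, and at $p=0$ the two vectors are independent. Hence $\varphi(1)-\varphi(0)=\mathrm{Cov}(e^Z,Z)$.

Let $\mathcal F_i$ be generated by the pairs $(X_j,Y_j)$ with $j\ne i$, and put

$$g_i(u)=e^{f(X_1,\ldots,X_{i-1},u,X_{i+1},\ldots,X_n)},\qquad h_i(u)=f(Y_1,\ldots,Y_{i-1},u,Y_{i+1},\ldots,Y_n).$$

If each coordinate is given its own parameter $p_i$, then $\mathbb{E}[e^{f(X)}f(Y)]$ is affine in each $p_i$. Its $i$th partial derivative is therefore its value when $Y_i=X_i$ minus its value when $Y_i$ is a fresh sample. By the chain rule, the polynomial $\varphi$ satisfies

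$$\varphi'(p)=\sum_{i=1}^n\mathbb{E}_p\,\mathrm{Cov}\big(g_i(X_i),h_i(X_i)\,\big|\,\mathcal F_i\big).\tag{3.1}$$

Apply Lemma 3 conditionally on $\mathcal F_i$, with $(\xi,\eta,\xi')=(X_i,Y_i,X_i')$. Here $g_i(X_i)=e^Z$, $g_i(X_i')=e^{Z^{(i)}}$ and $h_i(Y_i)=f(Y)$. Summing over $i$ gives

$$2\varphi'(p)\le\mathbb{E}_p\big[e^Zv(Y)\big]+\sum_{i=1}^n\mathbb{E}\left[\frac{(e^Z-e^{Z^{(i)}})_+^2}{pe^Z+(1-p)e^{Z^{(i)}}}\right].\tag{3.2}$$

Integrate over $p\in[0,1]$. For $z>z'$,

$$\int_0^1\frac{(e^z-e^{z'})^2}{pe^z+(1-p)e^{z'}}\,dp=(e^z-e^{z'})(z-z')\le e^z(z-z')^2,$$

so the sum in (3.2) contributes at most $\mathbb{E}[e^Zv(X)]$. □

*Proof of Theorem 1.* Replacing $f$ by $\pm\lambda f$ replaces $V_+$ by $\lambda^2V_\pm$. It therefore suffices to prove $\mathbb{E}e^{Z-\mathbb{E}Z}\le\mathbb{E}e^{V_+}$.

Suppose first that $f$ is bounded, and subtract a constant so that $\mathbb{E}Z=0$. The inequality $1+w-z\le e^{w-z}$ can be written as $e^zw\le ze^z+e^w-e^z$. Since $v(Y)$ has the law of $V_+$, it gives

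$$\mathbb{E}_p\big[e^Zv(Y)\big]\le\mathbb{E}[Ze^Z]+\mathbb{E}e^{V_+}-\mathbb{E}e^Z$$

for every $p$, including $p=1$, where $Y=X$. This bounds both terms in Proposition 4, and so

$$\mathbb{E}[Ze^Z]=\mathrm{Cov}(e^Z,Z)\le\mathbb{E}[Ze^Z]+\mathbb{E}e^{V_+}-\mathbb{E}e^Z .$$

Cancelling $\mathbb{E}[Ze^Z]$ leaves $\mathbb{E}e^Z\le\mathbb{E}e^{V_+}$.

For general $f$, let $Z_N=\max(-N,\min(Z,N))$. Truncation is nondecreasing and $1$-Lipschitz, so it does not increase $V_+$. Thus $\mathbb{E}e^{Z_N-\mathbb{E}Z_N}\le\mathbb{E}e^{V_+}$. Since $Z_N\to Z$ and $\mathbb{E}Z_N\to\mathbb{E}Z$, Fatou's lemma completes the proof. □

## 4. A corollary, relation to earlier proofs

When $V_+$ is bounded, Proposition 4 doubles the exponent in Corollary 3 of [4].

**Corollary 5.** *If $V_+\le c$ almost surely for a constant $c>0$, then for every $t>0$,*

$$\mathbb{P}[Z>\mathbb{E}Z+t]\le e^{-t^2/(2c)}.$$

*If $V_-\le c$ almost surely, the same bound holds for $\mathbb{P}[Z<\mathbb{E}Z-t]$.*

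*Proof.* Suppose that $f$ is bounded and $\mathbb{E}Z=0$, and put $F(\lambda)=\mathbb{E}e^{\lambda Z}$. For $\lambda>0$, Proposition 4 applied to $\lambda f$ gives $F'(\lambda)\le c\lambda F(\lambda)$. Hence $\mathbb{E}e^{\lambda(Z-\mathbb{E}Z)}\le e^{c\lambda^2/2}$, and truncation extends this to general $f$ as before. Apply Markov's inequality with $\lambda=t/c$. For the lower tail, replace $f$ by $-f$. □

Maurer [13, Theorems 14 and 16] obtains this exponent by the entropy method, with $V_\pm$ replaced by larger quantities defined through coordinatewise infima. His proof also uses Chebyshev's association inequality in a single coordinate.

The interpolation (3.1) is a known device. Its Gaussian and Bernoulli versions appear in [3], and for general product spaces its integral over $p$ is a form of Chatterjee's covariance formula [7].

The obstacle to using it with $V_+$ is that the $i$th term of (3.1) leaves the $i$th coordinate unresampled. An unweighted estimate would therefore evaluate the $n$ summands of $v$ at $n$ different points. The weight $W$ in Lemma 3 supplies the missing resampling, so that the summands add up to $v(Y)$, which has exactly the law of $V_+$. The price is the denominator in (3.2), and integration over $p$ removes it.

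Paulin, Mackey and Tropp [14, Theorem 4.3], building on Chatterjee's kernel couplings [6], also estimate a covariance by resampling. Their theorem concerns the matrix analogue of $(V_++V_-)/2$, and they remark that their method can reproduce one-sided bounds in the scalar case. Their proof constructs a kernel from coupled Markov chains, and then uses entropy duality and a differential inequality for the moment generating function.

Eshima, Esposito and Paudice [9, Proposition 3.4] recently avoided Herbst's argument by decomposing the same covariance along a random ordering of the coordinates. They cancel a relative entropy term, much as $\mathbb{E}[Ze^Z]$ cancels above. Their argument uses the Donsker–Varadhan formula and the joint convexity of relative entropy. It bounds $\log\mathbb{E}e^{Z-\mathbb{E}Z}$ by the essential supremum of a sum of one-coordinate terms, whereas Theorem 1 requires only an exponential moment of $V_+$.
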